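\documentclass[journal,10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\bad}{\boldsymbol{!}}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\disp}{\mathsf{V}}
\newcommand{\Wo}{W_{\emptyset}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the logarithmic cost of keyless authentication over strictly positive channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice sends a message to Bob, without a key, over a discrete memoryless multiple access channel whose other input belongs to Eve. Eve knows the code and the message. The capacity of this model is known to be either zero or the capacity $C$ of the unattacked channel. We study how much message length authentication costs in the second case, assuming that all transition probabilities are positive. For a fixed decoding error $\epsilon_1$, and a forgery probability that vanishes subpolynomially, we show that $n$ channel uses can carry
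$nC+\sqrt{n\disp}\,\Phi^{-1}(\epsilon_1)+\frac12(1-1/\Gamma)\log n-o(\log n)$
nats. Here $\disp$ is the dispersion and $\Gamma$ is a single-letter quantity. We prove a matching converse for almost every such channel on which Eve's transmissions make Alice's signal strictly noisier. When Eve cannot overwrite a random input drawn from the optimal distribution, we show that a fixed forgery probability costs only $O(1)$ nats.
\end{abstract}

\section{Introduction}

Alice wishes to send a message to Bob, with whom she shares no key. Eve may transmit at the same time, and she knows both the code and the message. Bob must decode when Eve is silent. When she is not, he may raise an alarm, but he must not accept a false message. This paper asks how much shorter Alice's message has to be because of the second requirement.

Simmons~\cite{Sim} studied authentication with a shared key. Jiang~\cite{Jiang} showed that a noisy channel can replace the key when Alice and Eve transmit at different times. The model with simultaneous transmissions is due to Graves, Yu and Spasojevic~\cite{GYS}. Their main theorem is an inner bound $\max_U I(U;Y|V=\emptyset)$ on the capacity, where $U$ ranges over auxiliary inputs that Eve cannot manipulate.

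The capacity has since been found. For an adversary who does not know the message, Kosut and Kliewer~\cite{KK} proved that it is zero if the channel is \emph{overwritable}, and that otherwise it equals the capacity $C$ of the unattacked channel. Sangwan et al.~\cite{SBDP} carried this over to an adversary who knows the message, by sending a short random key and using it to authenticate the rest. Adversaries with noisy or causal observations are treated in~\cite{Myopic,Causal}. The scheme of~\cite{Causal} appends a tag of $O(\log n)$ symbols to an ordinary code.

These works determine the leading term of the message length, and authentication is free at that order. Without an adversary much more is known. If all transition probabilities are positive and $C>0$, the largest message length at error probability $\epsilon_1$ is
\[
nC+\sqrt{n\disp}\,\Phi^{-1}(\epsilon_1)+\tfrac12\log n+O(1)
\]
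\cite{Str,PPV,Pol,TT}. A tag of logarithmic length changes the third term. We know of no earlier result that determines this term for authentication.

We show that, on strictly positive channels, the logarithmic loss is sometimes avoidable and sometimes not. If Eve cannot overwrite a random input drawn from the optimal distribution, the expansion above holds unchanged for every fixed forgery probability. For any strictly positive channel with $C>0$ that is not overwritable, and a subpolynomially vanishing forgery probability, we achieve the coefficient $\frac12(1-1/\Gamma)$. Our main result is that no code does better, provided that Eve's transmissions make Alice's signal strictly noisier and two nondegeneracy conditions hold. The optimal coefficient can be arbitrarily negative, even when the unattacked channel is a fixed binary symmetric channel.

\section{Notation}

Alphabets are finite, logarithms are natural, and bold letters denote sequences. For an input distribution $S$ and a channel $W$, the output distribution is $SW$. We write $\|\cdot\|$ for the $\ell_1$ norm, $D$ for relative entropy, and $\Phi$ for the standard normal distribution function. Implied constants may depend on the channel, on $\epsilon_1$, and on parameters that are fixed before $n$. The method of types is used as in~\cite[Ch.~2]{CK}.

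We use the Berry--Esseen theorem in the following form. Let $\Sigma$ be a sum of at most $n$ independent, uniformly bounded terms, with total variance $\Omega(n)$. Then its standardized distribution function is within $O(n^{-1/2})$ of $\Phi$. Every unit interval therefore has probability $O(n^{-1/2})$, and summing over such intervals gives, uniformly in $s$,
\begin{equation}\label{eq:be}
\E\big[e^{-\Sigma}\,1\{\Sigma\ge s\}\big]=O(e^{-s}/\sqrt n).
\end{equation}

\section{Channel Model}

Alice's input $x\in\mcf X$ and Eve's input $v\in\mcf V$ produce $y\in\mcf Y$ with probability $W(y|x,v)$, independently across channel uses. The letter $\emptyset\in\mcf V$ means that Eve is silent, and $|\mcf V|\ge2$. Alice maps a uniform message $M\in\mcf M$ to $\bX\in\mcf X^n$ using private randomness. Bob applies a decoder $\varphi:\mcf Y^n\to\mcf M\cup\{\bad\}$, where $\bad$ is the alarm.

For a distribution $\sigma$ on $\mcf V$ put $W_\sigma(y|x)=\sum_v\sigma(v)W(y|x,v)$. The unattacked channel $\Wo$ has rows $R_x=W(\cdot|x,\emptyset)$, mutual information $I(S)$, capacity $C$ and optimal output distribution $Q$. Throughout the paper we assume
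\begin{equation}\label{eq:pos}
w:=\min_{x,v,y}W(y|x,v)>0\qquad\text{and}\qquad C>0 .
\end{equation}
Let $d(x)=C-D(R_x\|Q)\ge0$ and $\mcf X_0=\{x:d(x)=0\}$. For every $S$,
\begin{equation}\label{eq:gap}
C-I(S)=\sum_xS(x)d(x)+D(S\Wo\|Q).
\end{equation}
Let $\disp(S)=\sum_xS(x)\operatorname{Var}_{R_x}[\log(R_x/S\Wo)]$. The dispersion $\disp$ is the minimum of $\disp(P)$ over capacity-achieving $P$ if $\epsilon_1<\frac12$, and the maximum otherwise. By~\eqref{eq:pos}, $\log(R_x/Q)$ is nonconstant for $x\in\mcf X_0$, so $\disp>0$. We abbreviate
\[
\tau_n=nC+\sqrt{n\disp}\,\Phi^{-1}(\epsilon_1).
\]

\section{Theorems and Definitions}

The requirements on a code are those of~\cite{GYS}.

\begin{define}
$M^*(n,\epsilon_1,\epsilon_2)$ is the largest $|\mcf M|$ for which some code of length $n$ satisfies
\begin{align*}
\Pr\{\varphi(\bY)\ne M\mid \bv=\emptyset^n\}&\le\epsilon_1,\\
\Pr\{\varphi(\bY)\notin\{m,\bad\}\mid M=m,\bv\}&\le\epsilon_2\qquad\text{for all $m$ and all $\bv\neq\emptyset^n$}.
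\end{align*}
\end{define}

We fix $\epsilon_1\in(0,1)$. Tomamichel and Tan~\cite{TT} proved that, when $\disp>0$, an ordinary code with average error $\epsilon_1$ has $\log|\mcf M|\le\tau_n+\frac12\log n+O(1)$. Private randomness does not reduce the best average error, so
\begin{equation}\label{eq:tt}
\log M^*(n,\epsilon_1,\epsilon_2)\le\tau_n+\tfrac12\log n+O(1).
\end{equation}

\begin{define}
For a pair $(U,X)$, with $U$ on any finite alphabet, let $S_U=P_{X|U}(\cdot|U)$ and
\[
c(U,X)=C-\E\,I(S_U),\qquad
a(U,X)=\sum_{x'}P_X(x')\min_\sigma\E\,D(S_UW_\sigma\|R_{x'}).
\]
Define $\Gamma=\sup a(U,X)/c(U,X)$ over all pairs with $a>0$, where $a/0=\infty$. Put $\Gamma=0$ if there is no such pair.
\end{define}

One may view $U$ as a watermark on Alice's input. It costs $c$ nats per symbol, and it leaves $a$ nats of evidence per symbol when Eve writes over it. Taking $U=X$ uniform shows that $\Gamma=0$ exactly when, for each $x'$, some $\sigma$ has $W_\sigma(\cdot|x)=R_{x'}$ for all $x$. This is overwritability in the sense of~\cite{KK}.

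Let $\mcf H(P)$ be the polytope of all output distributions $PW_\sigma$. Our converse uses three conditions.
\begin{itemize}
\item[(A1)] The capacity-achieving distribution $P$ is unique.
\item[(A2)] For each $x'\in\mcf X_0$, the row $R_{x'}$ is in the interior of $\mcf H(P)$, relative to the simplex on $\mcf Y$.
\item[(A3)] There is $\kappa<1$ such that $I(U;Y|V=v)\le\kappa\, I(U;Y|V=\emptyset)$ for all $(U,X)$ and all $v\ne\emptyset$.
\end{itemize}
Condition (A3) is a strict form of the less noisy order~\cite{KM}. It holds, for example, if each $W(\cdot|\cdot,v)$ with $v\neq\emptyset$ is $\Wo$ followed by a strictly positive channel. When $|\mcf X|\le|\mcf Y|$ it holds on a nonempty open set: give $\Wo$ linearly independent rows, and give the other channels nearly uniform rows.

\begin{theorem}\label{thm:main}
Assume~\eqref{eq:pos} and $\Gamma>0$. Let $\epsilon_2=\epsilon_2(n)\to0$ with $\log(1/\epsilon_2)=o(\log n)$. Then
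\begin{equation}\label{eq:main}
\log M^*(n,\epsilon_1,\epsilon_2)\ \ge\ \tau_n+\frac12\Big(1-\frac1\Gamma\Big)\log n+o(\log n).
\end{equation}
Equality holds if $\Gamma=\infty$, and also if (A1)--(A3) hold.
\end{theorem}

The next hypothesis is a failure of distribution overwritability~\cite{Myopic} at one particular input distribution.

\begin{theorem}\label{thm:free}
Assume~\eqref{eq:pos}. Suppose that some capacity-achieving $P$ with $\disp(P)=\disp$ has a letter $x'$ in its support with $R_{x'}\notin\mcf H(P)$. Then there is $\lambda_0>0$ such that, uniformly over $e^{-\lambda_0n}\le\epsilon_2<1$,
\[
\log M^*(n,\epsilon_1,\epsilon_2)\ge\tau_n+\tfrac12\log n-2\log(1/\epsilon_2)-O(1).
\]
In particular, by~\eqref{eq:tt}, $\log M^*=\tau_n+\frac12\log n+O(1)$ for fixed $\epsilon_2$.
\end{theorem}

Under~\eqref{eq:pos} and (A1), Theorem~\ref{thm:free} applies whenever an admissible $U$ attains $C$ in the bound of~\cite{GYS}. To see this, take $U$ independent of $(U',V)$ in their admissibility condition. The following corollary shows that (A1) and (A2) exclude only degenerate cases.

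\begin{corollary}
Fix alphabets of size at least two. Outside a set of channels of Lebesgue measure zero, the following hold.
\begin{enumerate}
\item If $\Gamma>0$ and (A3) holds, then~\eqref{eq:main} is an equality, for $\epsilon_2$ as in Theorem~\ref{thm:main}.
\item If $|\mcf V|<|\mcf Y|$, then Theorem~\ref{thm:free} applies.
\end{enumerate}
\end{corollary}

\begin{proof}
Almost every channel satisfies~\eqref{eq:pos}. Capacity is convex in $\Wo$, so it is differentiable almost everywhere. At such a point every optimal $P$ gives the same gradient $P(x)\log(R_x/Q)$, up to a constant in each row. This determines $P$, which gives (A1).

Now fix $\Wo$ and $x'\in\mcf X_0$, so that $R_{x'}\ne Q$. The boundary of $\mcf H(P)$ is covered by affine hulls of at most $|\mcf Y|-1$ of the points $PW(\cdot|\cdot,v)$. One of these points is $Q$ and the others vary freely. Hence $R_{x'}$ is off the boundary for almost every choice of the remaining rows. If $|\mcf V|<|\mcf Y|$, the interior is empty, and the second claim follows.

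For the first claim, either (A2) holds or some $x'\in\mcf X_0$ has $R_{x'}\notin\mcf H(P)$. In the latter case take $U$ constant and $P_X=(1-s)P+s1_{x'}$, with $s\downarrow0$. Then $a=\Omega(s)$, while $c=O(s^2)$ by~\eqref{eq:gap}. Thus $\Gamma=\infty$.
\end{proof}

As an example, let $\mcf X=\mcf Y=\{0,1\}$ and $\mcf V=\{\emptyset,0,1\}$. Fix $0<q<p<\frac12$, let $\Wo$ be binary symmetric with crossover probability $p$, and put
\[
W(1|x,0)=q+\Delta(x-\tfrac12),\qquad W(1|x,1)=1-q+\Delta(x-\tfrac12).
\]
Eve can overpower Alice, but a trace of Alice's input remains. For small $\Delta>0$, conditions (A1)--(A3) hold. We claim that, for small $\Delta>0$, also
\begin{equation}\label{eq:ex}
\Gamma=\frac{\Delta^2}{4p(1-p)(1-2p)^2}.
\end{equation}
Write $s=S_U(1)-\frac12$, $\bar s=\E s$ and $\tilde s=s-\bar s$. By~\eqref{eq:gap} and the power series of the binary divergence,
\[
c\ge2(1-2p)^2(\E\tilde s^2+\bar s^2)+\tfrac43(1-2p)^4\,\E s^4 .
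\]
By mixing the letters $0$ and $1$, Eve can arrange $S_UW_\sigma(1)=R_{x'}(1)+\Delta\tilde s$. The cubic Taylor terms for $x'=0$ and $x'=1$ have opposite signs and weights $\frac12\mp\bar s$. Hence
\[
a\le\frac{\Delta^2\,\E\tilde s^2}{2p(1-p)}+O(\Delta^3)\big(|\bar s|\,\E|\tilde s|^3+\E\tilde s^4\big).
\]
The last bracket is $O(\bar s^2+\E s^4)$, which gives ``$\le$'' in~\eqref{eq:ex}. For ``$\ge$'', take $s=\pm s_1$ equiprobable with $s_1\to0$, and use $W_\sigma(1|1)-W_\sigma(1|0)\ge\Delta$ for all $\sigma$. The coefficient of $\log n$ is therefore exactly $\frac12-2p(1-p)(1-2p)^2/\Delta^2$, although $C$ and $\disp$ do not depend on $\Delta$.

Finally, the attack in our converse does not use the message, and its analysis needs only the forgery probability averaged over messages. Both theorems therefore hold as well when Eve does not know the message.

\section{Achievability}

\subsection{Construction}

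One construction gives both lower bounds. Each message has several codewords, as in the passage from average to maximal error for arbitrarily varying channels~\cite{Ahl}. The union bounds over attacks follow the approach of~\cite{CN,GYS}, and the term $\frac12\log n$ is obtained as in~\cite{Pol}.

Fix a capacity-achieving $P$ with $\disp(P)=\disp$. For Theorem~\ref{thm:main}, also fix $(U,X)$ with $a=a(U,X)>0$, and put $c=c(U,X)$. By continuity we may take $P_{UX}$ rational. Fix $\eta\in(0,a/2)$, and let $t$ be the least integer such that $P_{UX}$ is a type of length $t$ and
\[
t\ge\frac{\log n}{2(a-2\eta)}.
\]
For Theorem~\ref{thm:free}, use the $P$ in its statement, put $t=0$, and omit everything that refers to $U$. We call the first $t$ symbols of a word its \emph{tag} and the rest its \emph{body}.

The code has four constants, chosen in this order: a small $\alpha$, and large $A_0$, $L$ and $A_1$. Put
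\[
K=\Big\lceil\frac{4L^2}{\epsilon_2}\Big\rceil,\qquad \tau=\tau_n-tc-A_1,\qquad B=A_0(t+1)^{|\mcf U||\mcf X|},\qquad
|\mcf M|=\Big\lfloor\frac{\epsilon_2\sqrt n\,e^{\tau}}{8BK}\Big\rfloor .
\]
Then
\[
\log|\mcf M|=\tau_n+\tfrac12\log n-tc-2\log(1/\epsilon_2)-O(1+\log(t+1)).
\]
For $t=0$ this is the size claimed in Theorem~\ref{thm:free}. Otherwise, letting $\eta\to0$ and $a/c\to\Gamma$ gives~\eqref{eq:main}. It remains to meet the two error requirements.

Draw patterns $\bu_1,\dots,\bu_K$ independently and uniformly from the sequences of length $t$ and type $P_U$. Given the patterns, draw the codewords $\bx_{mk}$ independently. The tag of $\bx_{mk}$ is uniform among the sequences having joint type $P_{UX}$ with $\bu_k$. Its body is i.i.d.\ $P$, independently of the tag. To send $m$, Alice picks $k$ uniformly and transmits $\bx_{mk}$.

Bob computes the scores
\[
\imath_k(\bx,\by)=\sum_{j\le t}\log\frac{R_{x_j}(y_j)}{(S_{u_{kj}}\Wo)(y_j)}+\sum_{j>t}\log\frac{R_{x_j}(y_j)}{Q(y_j)} .
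\]
If a pattern $\bu$ and the tags of $\bx$ and $\by$ have joint type $\pi$, let $T(\bu,\bx,\by)=D(\pi_{UXY}\|\pi_{UX}\times\Wo)$. Bob applies three tests to each $\bx_{mk}$:
\begin{itemize}
\item[(i)] the joint type of the bodies of $\bx_{mk}$ and $\by$ is within $\alpha$ of $P\times\Wo$ in every entry;
\item[(ii)] $\imath_k(\bx_{mk},\by)\ge\tau$;
\item[(iii)] $T(\bu_l,\bx_{mk},\by)\le a-\eta$ for every $l\le K$.
\end{itemize}
He outputs the message of a highest-scoring codeword among those that pass all three. If none passes, he outputs $\bad$.

\subsection{Reliability under no attack}

We first show that, for all $\by$ and $s$ and any given patterns, a random codeword satisfies
\begin{equation}\label{eq:false}
\Pr\{\bx_{mk}\text{ passes (i) and }\imath_k(\bx_{mk},\by)\ge s\}\le Be^{-s}/\sqrt n .
\end{equation}
Since $C>0$, there is an output $y_0$ for which $R_x(y_0)$ is nonconstant on the support of $P$. For small $\alpha$, test (i) can be passed only if $y_0$ occurs $\Omega(n)$ times in the body of $\by$. Change the law of each body letter from $P$ to the posterior $P(x)R_x(y_j)/Q(y_j)$, which has the same support. The body score then has variance $\Omega(n)$. By~\eqref{eq:be}, under the original law it is at least $s'$ with probability at most $A_0e^{-s'}/\sqrt n$, for every $s'$. The law of the tag is at most $(t+1)^{|\mcf U||\mcf X|}\prod_jS_{u_{kj}}$, so the exponential of the tag score has mean at most $(t+1)^{|\mcf U||\mcf X|}$. This proves~\eqref{eq:false}.

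Now let Eve be silent, and average over the code. The transmitted word fails (i) with exponentially small probability. By the method of types, it fails (iii) with probability at most
\[
K(t+1)^{|\mcf U||\mcf X||\mcf Y|}e^{-t(a-\eta)}=o(n^{-1/2}),
\]
because $K=n^{o(1)}$ when $t>0$. Its score $\imath$ has mean $nC-tc$ and variance $n\disp+O(t)$. It therefore fails (ii) with probability at most $\epsilon_1-(\rho A_1-O(1))/\sqrt n$, where
\[
\rho=\Phi'(\Phi^{-1}(\epsilon_1))/\sqrt{\disp}.
\]
By~\eqref{eq:false} and~\eqref{eq:be}, the probability that it passes and another passing codeword scores at least as much is at most $\E[e^{\tau-\imath}1\{\imath\ge\tau\}]=O(n^{-1/2})$. For large $n$, these implied constants do not depend on $A_1$. A large $A_1$ thus makes the mean error at most $\epsilon_1-2/\sqrt n$.

\subsection{Detection}

Say that $(\bx,\bv)$ \emph{imitates} $\bx'$ if, for $\bY\sim W^n(\cdot|\bx,\bv)$, the expected joint type of the bodies of $\bx'$ and $\bY$ is within $2\alpha$ of $P\times\Wo$ in every entry. If it does not, Hoeffding's inequality shows that $\bx'$ passes (i) with probability at most
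\begin{equation}\label{eq:light}
e^{-2\alpha^2(n-t)}.
\end{equation}

For small $\alpha$ there is $b_0>0$ such that, for all $(\bx,\bv)$ and a random codeword $\bX'$,
\begin{equation}\label{eq:imit}
\Pr\{(\bx,\bv)\text{ imitates }\bX'\}\le e^{-n(C+3b_0)}.
\end{equation}
Indeed, let $(X,V,X')$ have the joint type of the bodies in an imitation, and generate $Y$ from $(X,V)$ through $W$. By continuity, $I(X';Y)$ is arbitrarily close to $C$ when $\alpha$ is small. By~\eqref{eq:pos}, $W$ can be realized by discarding its input with probability $w$. Hence $I(X';Y)\le(1-w)I(X';X,V)$, and we may arrange $I(X';X,V)\ge C+4b_0$. Each of the polynomially many joint types has probability at most $e^{-(n-t)I(X';X,V)}$, which gives~\eqref{eq:imit}.

Fix a message $m$. We claim that each of the following fails with probability at most $n^{-2}$ over the code, if $L$ is large and $\lambda_0$ is small.
\begin{itemize}
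\item[(P1)] For all $k$ and $\bv$, when $(\bx_{mk},\bv)$ is sent, the probability that some non-imitated codeword of another message passes (i) and (ii) is at most $\epsilon_2/4$.
\item[(P2)] For all $\bv$, fewer than $L$ codewords of other messages are imitated by at least one of the $K$ pairs $(\bx_{mk},\bv)$.
\item[(P3)] For all $\bv$ and all words $\bx'$ whose tag has type $P_X$, there are fewer than $L$ indices $k$ for which sending $(\bx_{mk},\bv)$ makes $\bx'$ pass (i) and (iii) with probability above $\epsilon_2/(4L)$.
\end{itemize}

For (P1), condition on the patterns and on $\bx_{mk}$, and fix $\bv$. The union bound over the codewords of other messages is a sum of independent terms. Each term is at most~\eqref{eq:light}, and the total mean is at most $\epsilon_2/8$ by~\eqref{eq:false}. By the Chernoff bound, the sum exceeds $\epsilon_2/4$ with probability at most $\exp(-\epsilon_2e^{2\alpha^2(n-t)}/24)$. This is doubly exponentially small, so we may take a union over $k$ and $\bv$.

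For (P2), condition on the codewords of $m$. The other bodies remain independent. We have $K\le e^{b_0n}$ and $|\mcf M|K\le e^{n(C+b_0)}$, so by~\eqref{eq:imit} the failure probability is at most
\[
|\mcf V|^n\big(|\mcf M|K^2e^{-n(C+3b_0)}\big)^L\le|\mcf V|^ne^{-b_0nL}.
\]

For (P3) in Theorem~\ref{thm:free}, fix $(\bv,\bx')$, and let $\sigma_{x'}$ be the type of $\bv$ on the positions where $\bx'$ equals $x'$. Except with exponentially small probability, the joint type of $(\bx_{mk},\bv,\bx')$ is within $\alpha$ of the product of $P$ and the type of $(\bv,\bx')$. Imitation would then force $\|PW_{\sigma_{x'}}-R_{x'}\|=O(\alpha)$ for every $x'$ in the support of $P$. For small $\alpha$ this contradicts the hypothesis. So imitation has probability at most $e^{-2b_1n}$ for some $b_1>0$, independently over $k$. For small $\lambda_0$, we have $K\le e^{b_1n}$ and~\eqref{eq:light} is below $\epsilon_2/(4L)$. The failure probability is then at most $(|\mcf X||\mcf V|)^ne^{-b_1nL}$.

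For (P3) in Theorem~\ref{thm:main}, we use only the tags. Fix those of $\bv$ and $\bx'$, and define $\sigma_{x'}$ from them in the same way. Suppose first that the pair formed by $\bu_k$ and the tag of $\bx_{mk}$ is i.i.d.\ $P_{UX}$. The joint type of $(\bu_k,\bx',\bY)$ then concentrates, exponentially in $t$, around
\[
P_U(u)\,P_X(x')\,(S_uW_{\sigma_{x'}})(y).
\]
At this distribution $T\ge a$, by the definition of $a$. Moreover $T$ is uniformly continuous in the type. Passing to the uniform law on the type class costs a factor polynomial in $t$. Hence $T(\bu_k,\bx',\bY)\le a-\eta$ has probability at most $e^{-2b_2t}$, for some $b_2>0$ that does not depend on $(\bv,\bx')$. By Markov's inequality, its conditional probability given $(\bu_k,\bx_{mk})$ exceeds $e^{-b_2t}$ with probability at most $e^{-b_2t}$, independently over $k$. For large $n$ we have $e^{-b_2t}\le\epsilon_2/(4L)$. Thus (P3) fails with probability at most $(|\mcf X||\mcf V|)^t(Ke^{-b_2t})^L$. This is at most $n^{-2}$ for large $L$, since $t=\Theta(\log n)$ and $K=n^{o(1)}$.

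If (P1)--(P3) hold, every attack on $m$ succeeds with probability at most
\[
\frac{\epsilon_2}4+L\Big(\frac LK+\frac{\epsilon_2}{4L}\Big)\le\epsilon_2 .
\]
Call $m$ bad otherwise. The decoding error plus $n$ times the fraction of bad messages has mean at most $\epsilon_1-2/\sqrt n+3/n$. So some code has error at most $\epsilon_1-1/\sqrt n$ and a bad fraction at most $1/n$. Delete the bad messages, and let Bob output $\bad$ in their place. The remaining code meets both requirements. This proves~\eqref{eq:main} and Theorem~\ref{thm:free}.

\section{Converse}

If $\Gamma=\infty$, equality in~\eqref{eq:main} follows from~\eqref{eq:tt}. So assume $\Gamma<\infty$, (A1)--(A3) and $\epsilon_2\to0$. Fix $\beta>0$, and suppose that for infinitely many $n$ there is a code with
\begin{equation}\label{eq:large}
\log|\mcf M|\ge\tau_n+(\tfrac12-\beta)\log n .
\end{equation}
We show that $\Gamma\beta\ge\frac12$, which completes the proof of Theorem~\ref{thm:main}.

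The plan is to find a constant fraction of the code on which the single-letter costs $c$ add up to at most about $\beta\log n$. Eve can overwrite that part while leaving at most about $\Gamma\beta\log n$ nats of evidence. Bob needs about $\frac12\log n$.

Define
\[
g(x,y)=\log\frac{R_x(y)}{Q(y)}-D(R_x\|Q),\qquad G(\bx,\by)=\sum_jg(x_j,y_j)-\sqrt{n\disp}\,\Phi^{-1}(\epsilon_1),
\]
and $d(\bx)=\sum_jd(x_j)$. Then $g(x,\cdot)$ has mean zero under $R_x$, and
\begin{equation}\label{eq:dens}
\log\frac{\Wo^n(\by|\bx)}{Q^n(\by)}=\tau_n+G(\bx,\by)-d(\bx).
\end{equation}
By (A1), $P$ is the only distribution $S$ with $S(\mcf X\setminus\mcf X_0)=0$ and $S\Wo=Q$. The distance to a nonempty polyhedron is at most a constant times the violation of its constraints~\cite{Hof}. With~\eqref{eq:gap} and Pinsker's inequality, this gives
\begin{equation}\label{eq:quad}
\|S-P\|^2=O\big(C-I(S)\big).
\end{equation}

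\subsection{Forging one symbol}

Eve will use the minimizers in the definition of $a$, with two small changes. She raises the mean of $g$ slightly, and she keeps the probability of silence bounded away from one. Fix $\eta\in(0,\frac14)$.

\begin{lemma}\label{lem:one}
There are $c_*,s_0,A>0$ with the following property. For all sufficiently small $\xi>0$ and every $(U,X)$, writing $c=c(U,X)$, there are distributions $\sigma_{x'}$, $x'\in\mcf X$, such that
\begin{itemize}
\item[(a)] $\sum_{x'}P_X(x')\,\E D(S_UW_{\sigma_{x'}}\|R_{x'})\le(\Gamma+2\eta)c+A\xi^2$;
\item[(b)] $\sigma_{x'}(\emptyset)\le1-s_0$;
\item[(c)] if $c<c_*$ and $x'\in\mcf X_0$, then $g(x',\cdot)$ has mean $\xi$ under $P_XW_{\sigma_{x'}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $J(\sigma)$ denote $I(U;Y)$ under $W_\sigma$. This is convex in $\sigma$, so (A3) gives
\[
J(\sigma)\le I(P_X)-\E I(S_U)\le c.
\]
For a given $x'$, let $\sigma^0$ minimize
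\[
F(\sigma)=\E D(S_UW_\sigma\|R_{x'})=D(P_XW_\sigma\|R_{x'})+J(\sigma).
\]
The $P_X$-average of these minima is $a(U,X)\le\Gamma c$.

Suppose first that $c<c_*$ and $x'\in\mcf X_0$. For small $c_*$, \eqref{eq:quad} puts $P_X$ close to $P$. By (A2), $\mcf H(P_X)$ then contains a ball of fixed radius $2r_0$ about $R_{x'}$. Since $g(x',\cdot)$ is nonconstant, there is a vector $z$ with zero sum, $\|z\|=O(\xi)$ and $\sum_yz(y)g(x',y)=\xi$. Put
\[
z^0=P_XW_{\sigma^0}-R_{x'},\qquad s=\frac{\|z^0-z\|}{\|z^0-z\|+r_0}.
\]
If $s=0$, keep $\sigma^0$. Otherwise choose $\sigma^1$ with
\[
P_XW_{\sigma^1}=R_{x'}+z-r_0\,\frac{z^0-z}{\|z^0-z\|},
\]
and put $\sigma_{x'}=(1-s)\sigma^0+s\sigma^1$. Then $P_XW_{\sigma_{x'}}=R_{x'}+z$, which gives (c). By Pinsker's inequality and the convexity of $J$,
\[
F(\sigma_{x'})-F(\sigma^0)\le O(\xi^2)-\tfrac12\|z^0\|^2+\frac{\|z^0\|+\|z\|}{r_0}\,c=O(\xi^2+c^2).
\]
For small $c_*$ this is at most $A\xi^2+\eta c$. Also, $R_{x'}+z$ is bounded away from $P_X\Wo$, because the latter is close to $Q\ne R_{x'}$. This gives (b) for small $s_0$.

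In all other cases, mix $\sigma^0$ with weight $s_0$ on a letter $v\ne\emptyset$. This gives (b), and by~\eqref{eq:pos} it raises $F$ by $O(s_0)$. The letters $x'$ so treated have total probability $O(c)$. Indeed, either $c\ge c_*$, or they lie outside $\mcf X_0$ and~\eqref{eq:gap} applies. For small $s_0$ the total increase is at most $\eta c$.
\end{proof}

We now fix the remaining parameters. Choose $\xi_0>0$ with $A\xi_0^2\le\eta$, and put $\xi=\xi_0\sqrt{(\log n)/n}$. Choose $\zeta\in(0,\eta]$ with $\zeta\max|g|\le\xi_0/2$. Choose $\delta>0$ so small that
\[
\theta:=\frac{(1-\delta)^3}{1+\delta/w}\ge\max\{1-\eta,\ 1-s_0(1-\kappa)\}.
\]
Let $W_e$ be $\Wo$ followed by an erasure with probability $\delta$, and let $Q_e=PW_e$. Let $N$ be the kernel on the output alphabet of $W_e$ that keeps its input with probability $1-\delta$ and otherwise draws from $Q_e$. Put $W_*=W_eN$, so that $PW_*=Q_e$. For all $S$ and $S'$,
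\begin{equation}\label{eq:theta}
D(SW_*\|S'W_*)\ge\theta\,D(S\Wo\|S'\Wo).
\end{equation}
To check this, use
\[
D(p\|q)=\int_0^1(1-s)\sum_y\frac{(p_y-q_y)^2}{q_y+s(p_y-q_y)}\,ds.
\]
Mixing with $Q$ multiplies each numerator by $(1-\delta)^2$ and each denominator by at most $1+\delta/w$. The erasure contributes the remaining factor $1-\delta$.

\subsection{Consequences of reliability}

In this subsection Eve is silent. Call $\bx$ \emph{near} if its type is within $(\log n)^{3/4}/\sqrt n$ of $P$, and \emph{far} otherwise. Let $\bY'$ be $\bY$ with each symbol erased independently with probability $\delta$. Put
\[
\Lambda=d(\bX)+\log\frac{P_{\bY'}(\bY')}{Q_e^n(\bY')},\qquad h=\frac{\log n}{\sqrt n}.
\]
The second part of the next lemma is in the spirit of the results of~\cite{PV} on the output distribution of good codes.

\begin{lemma}\label{lem:rel}
Under~\eqref{eq:large}, for large $n$:
\begin{itemize}
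\item[(a)] $\Pr\{\bX\text{ near},\ G(\bX,\bY)>0,\ \varphi(\bY)\ne M\}=O(h)$;
\item[(b)] the event $\mcf E=\{\bX\text{ near},\ \Lambda\le(\beta+\eta)\log n\}$ has probability at least a constant $p_0>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Decoding regions are disjoint. So for any distribution $\tilde Q$ on $\mcf Y^n$ and any $s$,
\begin{equation}\label{eq:meta}
\Pr\Big\{\varphi(\bY)=M,\ \log\frac{\Wo^n(\bY|\bX)}{\tilde Q(\bY)}\le s\Big\}\le\frac{e^s}{|\mcf M|}.
\end{equation}

Consider a far word $\bx$ of type $S$, and put $z=\sqrt n\|S-P\|$. By~\eqref{eq:quad}, the log-likelihood ratio of $\Wo^n(\cdot|\bx)$ to $(S\Wo)^n$ has mean at most $nC-\Omega(z^2)$. Its variance is $n\disp(S)=n\disp+O(z\sqrt n)$. Since $z^2\ge(\log n)^{3/2}$, it exceeds $\tau_n-O(\log n)$ with probability at most
\[
1-\epsilon_1-\Omega\big((\log n)^{3/2}/\sqrt n\big).
\]
This follows from Berry--Esseen when $S$ is in a small fixed neighborhood of $P$, and from Chebyshev's inequality otherwise. Apply~\eqref{eq:meta} with $s=\log(|\mcf M|/n)$ and with $\tilde Q$ the uniform mixture of $(S\Wo)^n$ over all types. We obtain
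\begin{equation}\label{eq:far}
\Pr\{\varphi(\bY)=M,\ \bX\text{ far}\}\le\Pr\{\bX\text{ far}\}(1-\epsilon_1-\rho h)+o(h).
\end{equation}
For near $\bx$, the variance of $G$ is $n\disp(1+o(h))$. So for fixed $s$, uniformly over near $\bx$,
\begin{equation}\label{eq:near}
\Pr\{G>s\log n\mid\bX=\bx\}=1-\epsilon_1-\rho sh+o(h).
\end{equation}

For (a), take $\tilde Q=Q^n$. By~\eqref{eq:large}, \eqref{eq:dens} and~\eqref{eq:meta}, correct decoding with $G\le-(\beta+1)\log n$ has probability at most $1/n$. Let $p$ be the probability in (a). Using~\eqref{eq:far}, and~\eqref{eq:near} with $s=-(\beta+1)$, we get
\[
1-\epsilon_1\le\Pr\{\varphi(\bY)=M\}\le1-\epsilon_1+O(h)-p .
\]

For (b), condition on the set of erased positions. Let $\tilde Q$ be the product of the code's own output distribution on the unerased positions and $Q$ on each erased position. The log-likelihood ratio in~\eqref{eq:meta} is then $\tau_n+G-\Lambda$. By~\eqref{eq:large},
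\[
\Pr\{\varphi(\bY)=M,\ G\le\Lambda-\beta\log n\}\le n^{-1/2}=o(h).
\]
Also $\Pr\{\Lambda<-\log n\}\le1/n$, because $d\ge0$. Thus, up to probability $o(h)$, correct decoding of a near word implies one of two events:
\[
G>\eta\log n,\qquad\text{or}\qquad\mcf E\cap\{-(\beta+1)\log n<G\le\eta\log n\}.
\]
The event $\mcf E$ is determined by $(\bX,\bY')$. Except with exponentially small probability, a near word has at least $\delta n/2$ erased positions carrying letters from the support of $P$. In that case $G$ has variance $\Omega(n)$ given $(\bX,\bY')$. By Berry--Esseen, the second event therefore has probability at most $O(h)\Pr\{\mcf E\}+o(h)$. With~\eqref{eq:far} and~\eqref{eq:near},
\[
1-\epsilon_1\le1-\epsilon_1-\rho\eta h+O(h)\Pr\{\mcf E\}+o(h),
\]
which proves (b).
\end{proof}

\subsection{A subcode of small cost}

For a law $\mu$ of $(M,\bX)$, let $\mathbf Z$ be the output of $W_*^n$ with input $\bX$, and define
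\[
\mcf C(\mu)=\E_\mu d(\bX)+D(P_{\mathbf Z}\|Q_e^n),\qquad U_j=Z^{j-1},\qquad c_j=c(U_j,X_j).
\]
The chain rule, \eqref{eq:theta} and~\eqref{eq:gap} give
\begin{equation}\label{eq:chain}
\mcf C(\mu)\ge\theta\sum_jc_j .
\end{equation}
We will condition on $\mcf E$, as in the change of measure method of~\cite{TW}. Conditioning distorts the channel, and we repair this with a reverse hypercontractive inequality. Inequalities of this kind are studied in~\cite{MOS}, and their use in converses is due to~\cite{LvHV}. We prove the version we need.

\begin{lemma}\label{lem:rh}
There is $r>0$, independent of $n$, such that for every product distribution $\omega$ and every real function $f$,
\[
-\frac1r\log\E_\omega\big[(N^ne^f)^{-r}\big]\ge\E_{\omega N^n}f .
\]
\end{lemma}

\begin{proof}
Let $n=1$ and $\psi=\log Ne^f$, and write $\osc$ for the maximum minus the minimum. All entries of $N$ are at least some $\nu>0$, so $\osc\psi\le\min\{\osc f,\log(1/\nu)\}$. The inequality $e^u\ge1+u+\frac13\min\{u^2,1\}$ gives, pointwise,
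\[
\psi-Nf\ge\log\Big(1+\frac\nu3\min\Big\{\frac{(\osc f)^2}4,1\Big\}\Big)\ge\frac r8(\osc\psi)^2
\]
for a suitable $r=r(\nu)>0$. Hoeffding's lemma gives $-\frac1r\log\E_\omega e^{-r\psi}\ge\E_\omega\psi-\frac r8(\osc\psi)^2$. Together these prove the case $n=1$.

For larger $n$, apply this case to the first coordinate with the others held fixed. Let $Z_1\sim\omega_1N$ and $\bar f=\E f(Z_1,\cdot)$. By H\"older's inequality, $\E\log N^{n-1}e^{f(Z_1,\cdot)}\ge\log N^{n-1}e^{\bar f}$ pointwise. Now apply the induction hypothesis to $\bar f$.
\end{proof}

Call $\mu$ \emph{regular} if, for all functions $f_j:\mcf X\to[-1,1]$,
\begin{equation}\label{eq:reg}
\mu\Big\{\sum_j\big(f_j(X_j)-\E_\mu f_j(X_j)\big)\le-\zeta\sqrt{n\log n}\Big\}\le\zeta .
\end{equation}

\begin{lemma}\label{lem:sub}
There are a constant $p_1>0$ and a regular law $\mu\le P_{M\bX}/p_1$, supported on near words, such that
\[
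\sum_jc_j\le\frac{\beta+\eta}{(1-\eta)(1-2\eta)}\log n+O(1).
\]
\end{lemma}

\begin{proof}
Let $\tilde P$ be the law of $(M,\bX,\bY')$ given $\mcf E$, and let $\mu^0$ be its $(M,\bX)$ marginal. The density of $\tilde P$ with respect to the original law is at most $1/p_0$. Hence
\begin{align}
D(\tilde P_{\bY'|\bX}\|W_e^n\mid\mu^0)&\le\log(1/p_0),\label{eq:t1}\\
\E_{\mu^0}d(\bX)+D(\tilde P_{\bY'}\|Q_e^n)&\le(\beta+\eta)\log n+\log(1/p_0).\label{eq:t2}
\end{align}
Let $P_{\mathbf Z}$ be the output law of $W_*^n$ under $\mu^0$. Put $f=\log(P_{\mathbf Z}/Q_e^n)$ and $\psi=\log N^ne^f$. Since $N$ preserves $Q_e$, we have $\E_{Q_e^n}e^\psi=1$. We use the variational inequality $\E_pF\le D(p\|q)+\log\E_qe^F$ twice. First,
\[
\E_{\tilde P}\psi(\bY')\le D(\tilde P_{\bY'}\|Q_e^n).
\]
Second, take $F=-r\psi$ and apply Lemma~\ref{lem:rh} with $\omega=W_e^n(\cdot|\bx)$. This gives
\[
\E_{W_*^n(\cdot|\bx)}f\le\E_{\tilde P}[\psi(\bY')\mid\bx]+\tfrac1rD\big(\tilde P_{\bY'|\bx}\|W_e^n(\cdot|\bx)\big).
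\]
The $\mu^0$-average of the left side is $D(P_{\mathbf Z}\|Q_e^n)$. By~\eqref{eq:t1} and~\eqref{eq:t2},
\[
\mcf C(\mu^0)\le(\beta+\eta)\log n+O(1).
\]

Regularity comes from an energy increment argument, as in~\cite{FK}. Define the energy of a law $\mu$ as $\sum_j\|\mu_j-P\|_2^2$, where $\mu_j$ is the law of $X_j$. By~\eqref{eq:quad}, \eqref{eq:chain} and convexity, it is $O(\mcf C(\mu))$. Consider a partition of the support of $\mu^0$ into at most $2^k$ cells. The conditional laws on the cells have average cost at most $\mcf C(\mu^0)+k\log2$, since the increase is the mutual information between the cell and $\mathbf Z$. Let $e_k$ be the largest average energy of such a partition. Then $e_k$ is nonnegative, nondecreasing and $O(\log n+k)$. So for some $k$ below a constant $k_0$,
\[
e_{k+1}-e_k\le\zeta^4(\log n)/|\mcf X| .
\]

Take a partition attaining $e_k$. Split each irregular cell along an event that violates~\eqref{eq:reg}. Conditioning on that event moves the $n$ marginals by a total of at least $\zeta\sqrt{n\log n}$ in $\ell_1$. By Cauchy--Schwarz, the total squared $\ell_2$ movement is at least $\zeta^2(\log n)/|\mcf X|$. The event has conditional probability above $\zeta$, so the split raises the average energy within the cell by at least $\zeta^3(\log n)/|\mcf X|$. It follows that the irregular cells have total mass at most $\zeta$.

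The cells of mass below $\zeta2^{-k_0}$ also have total mass at most $\zeta$. Costs are nonnegative, so some remaining cell has cost at most $(\mcf C(\mu^0)+k_0\log2)/(1-2\zeta)$. Let $\mu$ be the conditional law on that cell, put $p_1=p_0\zeta2^{-k_0}$, and apply~\eqref{eq:chain}.
\end{proof}

\subsection{The attack}

Take $\mu$ from Lemma~\ref{lem:sub}. For each $j$, let $\sigma_{j,x'}$ be the distributions that Lemma~\ref{lem:one} assigns to $(U_j,X_j)$. Eve draws $(M',\bX')\sim\mu$ and sends conditionally independent letters $V_j\sim\sigma_{j,X'_j}$. We compare two laws of $(M',\bX',\bY)$.
\begin{itemize}
\item Under $\mathbb P_1$, Alice's pair $(M,\bX)$ is an independent draw from $\mu$, and Eve attacks as described.
\item Under $\mathbb P_0$, the word $\bX'$ is sent through $\Wo^n$.
\end{itemize}

\emph{Upper bound on the divergence.}
By (A3), Lemma~\ref{lem:one}(b), convexity and~\eqref{eq:theta}, each channel $W_{\sigma_{j,x'}}$ satisfies, for every pair $(U,X)$,
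\begin{equation}\label{eq:ln}
I(U;Y)\le\big(1-s_0(1-\kappa)\big)I(U;Y|V=\emptyset)\le I(U;Z),
\end{equation}
where $Z$ is the output of $W_*$. Condition on $\bX'=\bx'$. Then $\bY$ is the output of a product of such channels with input $\bX$. Generate $\mathbf Z$ independently of $\bY$ given $\bX$. We claim that
\[
I(Y_j;Y^{j-1})\le I(Y_j;Z^{j-1}).
\]
To see this, replace $Y_i$ by $Z_i$ for one $i<j$ at a time. At each step apply~\eqref{eq:ln} with $U=Y_j$ and $X=X_i$, conditionally on the other $j-2$ outputs. The chain rule now gives
\begin{align*}
D\big(P_{\bY|\bx'}\|\Wo^n(\cdot|\bx')\big)&=\sum_j\Big[D(P_{Y_j|\bx'}\|R_{x'_j})+I(Y_j;Y^{j-1})\Big]\\
&\le\sum_j\E D\big(S_{U_j}W_{\sigma_{j,x'_j}}\|R_{x'_j}\big).
\end{align*}
Since $X'_j$ and $X_j$ have the same law, averaging over $\bx'$ and applying Lemma~\ref{lem:one}(a) yields
\begin{equation}\label{eq:up}
D(\mathbb P_1\|\mathbb P_0)\le(\Gamma+2\eta)\sum_jc_j+\eta\log n .
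\end{equation}

\emph{Lower bound on the divergence.}
Consider the event
\[
\mcf B=\{G(\bX',\bY)>0,\ \varphi(\bY)\ne M'\}.
\]
Lemma~\ref{lem:rel}(a) and $\mu\le P_{M\bX}/p_1$ give $\mathbb P_0(\mcf B)=O(h)$.

Under silence, Bob accepts a false message with probability at most $\epsilon_2/w$. This follows by comparison with an attack on one position, using~\eqref{eq:pos}. The bound $\epsilon_2/w$ therefore holds for every $\bv$, and
\[
\mathbb P_1\{\varphi(\bY)=M'\}\le\mathbb P_1\{M=M'\}+\frac{\epsilon_2}{wp_1}\le\frac1{p_1|\mcf M|}+\frac{\epsilon_2}{wp_1}=o(1).
\]

Next, call position $j$ exceptional if $c_j\ge c_*$ or $X'_j\notin\mcf X_0$. By~\eqref{eq:gap}, the expected number of exceptional positions is $O(\sum_jc_j)=O(\log n)$. So with probability $1-o(1)$ there are at most $\sqrt n$ of them. For such an $\bx'$, Lemma~\ref{lem:one}(c) gives
\[
\E[G(\bx',\bY)\mid\bx']\ge n\xi-O(\sqrt n),\qquad\text{where } n\xi=\xi_0\sqrt{n\log n}.
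\]
The mean of $G(\bx',\bY)$ given $\bX$ as well is a constant plus a sum of functions of the individual $X_j$, each bounded by $\max|g|$. By~\eqref{eq:reg} and the choice of $\zeta$, it falls more than $n\xi/2$ below its average with probability at most $\zeta$. Given both words, $G$ has variance $O(n)$. Chebyshev's inequality now gives $\mathbb P_1(\mcf B)\ge1-\zeta-o(1)$. By data processing,
\begin{equation}\label{eq:low}
D(\mathbb P_1\|\mathbb P_0)\ge\mathbb P_1(\mcf B)\log\frac1{\mathbb P_0(\mcf B)}-\log2\ge\frac{1-\eta-o(1)}2\log n .
\end{equation}

Combining~\eqref{eq:up}, \eqref{eq:low} and Lemma~\ref{lem:sub}, and letting $n\to\infty$, we obtain
\[
\frac{1-\eta}2\le\frac{(\Gamma+2\eta)(\beta+\eta)}{(1-\eta)(1-2\eta)}+\eta .
\]
Letting $\eta\to0$ gives $\Gamma\beta\ge\frac12$. This completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}

The cost $(\log n)/(2\Gamma)$ has a simple reading. An added false alarm probability $p$ uses up part of $\epsilon_1$, and so costs on the order of $p\sqrt n$ nats. Bob must therefore keep $p$ at about $n^{-1/2}$ or less, and such a test needs $\frac12\log n$ nats of evidence. The constant $\Gamma$ is the evidence obtained per nat of message given up, much like a capacity per unit cost~\cite{Ver}. In the binary example the best ratio is approached by a faint watermark spread over many symbols, which recalls the low-power tags of~\cite{YBS}.

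Several cases remain open. When $\Gamma<\infty$, we have not determined the coefficient if one of (A1)--(A3) fails, or if $\epsilon_2$ is fixed or polynomially small. Channels with zero transition probabilities are outside both theorems.

\begin{thebibliography}{99}

\bibitem{Sim} G.~J. Simmons, ``Authentication theory/coding theory,'' in \emph{Proc. CRYPTO}, 1984.

\bibitem{Jiang} S.~Jiang, ``Keyless authentication in a noisy model,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~9, 2014.

\bibitem{GYS} E.~Graves, P.~Yu, and P.~Spasojevic, ``Keyless authentication in the presence of a simultaneously transmitting adversary,'' in \emph{Proc. IEEE ITW}, 2016, arXiv:1609.09454.

\bibitem{KK} O.~Kosut and J.~Kliewer, ``Authentication capacity of adversarial channels,'' in \emph{Proc. IEEE ITW}, 2018.

\bibitem{SBDP} N.~Sangwan, M.~Bakshi, B.~K. Dey, and V.~M. Prabhakaran, ``Byzantine multiple access,'' arXiv:1904.11925.

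\bibitem{Myopic} M.~Bakshi, A.~Beemer, O.~Kosut, E.~Graves, J.~Kliewer, and P.~Yu, ``Authentication against a myopic adversary,'' arXiv:2001.03593.

\bibitem{Causal} M.~Bakshi, V.~M. Prabhakaran, B.~K. Dey, and O.~Kosut, ``Authentication over arbitrarily varying channels with causal adversaries,'' arXiv:2608.28939.

\bibitem{Str} V.~Strassen, ``Asymptotische Absch\"atzungen in Shannons Informationstheorie,'' in \emph{Trans. Third Prague Conf. Inf. Theory}, 1962.

\bibitem{PPV} Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{Pol} Y.~Polyanskiy, ``Channel coding: non-asymptotic fundamental limits,'' Ph.D. thesis, Princeton University, 2010.

\bibitem{TT} M.~Tomamichel and V.~Y.~F. Tan, ``A tight upper bound for the third-order asymptotics for most discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

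\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

\bibitem{KM} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in \emph{Topics in Information Theory}. North-Holland, 1977.

\bibitem{Ahl} R.~Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~44, 1978.

\bibitem{CN} I.~Csisz\'ar and P.~Narayan, ``The capacity of the arbitrarily varying channel revisited: positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, 1988.

\bibitem{Hof} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.

\bibitem{PV} Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.

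\bibitem{TW} H.~Tyagi and S.~Watanabe, ``Strong converse using change of measure arguments,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{MOS} E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013.

\bibitem{LvHV} J.~Liu, R.~van Handel, and S.~Verd\'u, ``Second-order converses via reverse hypercontractivity,'' \emph{Math. Stat. Learn.}, vol.~2, 2019.

\bibitem{FK} A.~Frieze and R.~Kannan, ``Quick approximation to matrices and applications,'' \emph{Combinatorica}, vol.~19, 1999.

\bibitem{Ver} S.~Verd\'u, ``On channel capacity per unit cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.

\bibitem{YBS} P.~L. Yu, J.~S. Baras, and B.~M. Sadler, ``Physical-layer authentication,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~3, 2008.

\end{thebibliography}

\end{document}
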